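# Quantile Temporal-Difference Learning for Average-Reward Problems: Median Collapse and a Sharp Threshold on the Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile temporal-difference learning (QTD) converges in discounted problems, and its error vanishes as the number $m$ of quantiles grows. The same update has been proposed for differential returns in average-reward problems. We determine its limiting behavior on finite irreducible Markov reward processes with bounded rewards and bounded reward densities. For any quantile levels, the iterates almost surely equal a deterministic linear drift plus a convergent term. For the standard levels $(2i-1)/(2m)$, the recursion converges, with or without a common translation removed, exactly when the one-quantile median recursion does. Under a regularity condition, it then assigns the same shape to every state, and its value error does not depend on $m$. Changing the levels removes both defects. With levels $(i-a)/(m+1-2a)$, QTD converges modulo translation on every process for all large $m$ if and only if $a\le0$. In that case, which includes the levels $i/(m+1)$, the learned means recover the bias up to $O(m^{-1/2})$ and the learned spread recovers the asymptotic variance of the rewards.

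## 1 Introduction

Quantile methods are among the main tools of distributional reinforcement learning [1, 2], and their discounted theory is mature. QTD converges almost surely (a.s.), and its limits approach the return distributions as quantiles are added [3]. Both facts rest on the contraction supplied by the discount factor. Average-reward evaluation has no such contraction. Its targets are the *gain*, or long-run reward per step, and the *bias*, a relative value function determined up to a constant. Rojas and Lee [4] carried QTD to this setting by removing the discount and subtracting a gain estimate from each reward. To our knowledge, it has remained open whether the resulting differential-return quantiles converge, and whether their means approximate the bias.

We show that both answers are negative in general, for every number of quantiles. The cause is the choice of levels. The midpoint $(2i-1)/(2m)$ is the median of the $i$th block of probability mass. When consecutive quantiles are far apart, each one bootstraps only from quantiles with its own index and performs a median update. Without discounting, nothing draws them back together. A comparison argument shows that these separated configurations determine the stability of every trajectory.

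This also indicates a remedy. With levels $i/(m+1)$, an isolated lowest quantile follows the upper tail of the reward, and an isolated highest quantile follows the lower tail. The resulting inward force is of order $1/m$, the same order as the rounding error of the representation, so the analysis must average that error out. We do so with an explicit barrier, which also identifies the limiting shape.

**Contributions.**

1. We prove that, under Markovian sampling and online centering, QTD with arbitrary levels converges a.s. once a deterministic drift is subtracted (Theorem 3).
2. For midpoint levels, we reduce convergence to that of the median recursion and characterize the limits (Theorems 4 and 5). On two-state examples, the estimated values diverge or rank the states incorrectly for every $m$.
3. We find the exact threshold for convergence in the classical one-parameter family of levels. On its convergent side, we prove consistency for the bias and for the asymptotic variance (Theorem 6).

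## 2 Related work

Dabney et al. [2] introduced QTD and chose the midpoint levels because they give the best one-step approximation in the 1-Wasserstein distance. Rowland et al. [3] proved convergence and approximation bounds, and recent work gives finite-sample and near-minimax guarantees for quantile methods [5, 6]. All of these results are discounted. Average-reward TD theory is mostly scalar [7, 8]. Rojas and Lee [4] learn quantiles of both the per-step reward and the differential return. As far as we know, their convergence guarantees do not cover the latter. The closest theory is that of Kaya et al. [9], who identify state-indexed laws up to a common translation and prove convergence and bias recovery for a categorical representation. We use their notion of convergence and their passage from a perturbed Poisson equation to a bias bound. Their operator is linear on a compact set, whereas the quantile update is nonlinear and its atoms can escape to infinity. Our treatment of noise follows Bravo and Cominetti [10] and the Markovian extensions in [9, 11]. The drift is an invariant half-line in the sense of Kohlberg [12]. The barrier combines perturbed test functions [13] with the description of particles by integer level sets used in homogenization [14]. The cosine density that we obtain also appears in branching particle systems with selection [15].

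## 3 Preliminaries

Fix a policy, and let $(S_k,R_k)_{k\ge0}$ be the induced Markov reward process on a finite set $\mathcal S$. Its transition matrix $P$ is irreducible, with stationary distribution $\mu$. Given $(S_k,S_{k+1})=(s,s')$, the reward $R_k$ lies in $[0,1]$ and has distribution function $F_{ss'}$, with a density bounded by $\Lambda$. We write $\mathbb P_s$ and $\mathbb E_s$ for a transition $(S,R,S')$ with $S=s$.

The gain is $\bar r:=\sum_s\mu_s\mathbb E_s[R]$, and the bias $b$ solves $b(s)=\mathbb E_s[R-\bar r+b(S')]$. Set
$$
Y:=R-\bar r+b(S')-b(S),\qquad \sigma^2:=\sum_s\mu_s\mathbb E_s[Y^2]>0. \tag{1}
$$
Since $\mathbb E_s[Y]=0$, the number $\sigma^2$ is the asymptotic variance $\lim_n n^{-1}\mathrm{Var}(\sum_{k<n}R_k)$.

A *table* $\theta\in\mathbb R^{\mathcal S\times\{1,\dots,m\}}$ represents the laws $\frac1m\sum_i\delta_{\theta(s,i)}$, with means $\bar\theta(s)$. We write $\|\cdot\|$ for the supremum norm and $\mathrm{sp}(x):=\max x-\min x$. Given levels $0<\tau_1<\dots<\tau_m<1$ and any $\theta_0$, *differential QTD* is
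$$
\theta_{k+1}(s,i)=\theta_k(s,i)+\alpha_k\mathbf 1\{S_k=s\}\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\{R_k-g_k+\theta_k(S_{k+1},j)<\theta_k(s,i)\}\Big). \tag{2}
$$
The step sizes are $\alpha_k=\alpha_0(k+1)^{-p}$ with $\alpha_0>0$ and $0<p\le1$, and $T_k:=\sum_{j<k}\alpha_j$. The centering $g_k$ is any function of $(S_0,R_0,\dots,S_k)$ that converges a.s. to a constant $g$. In [4] it is an average of estimated reward quantiles.

Adding one constant to all entries does not change the increments in (2). As in [9], we therefore also consider convergence *modulo translation*, meaning that all differences between entries converge.

## 4 The drift of a centered quantile recursion

The mean-field map of (2) is
$$
f(\theta)(s,i):=\mu_s\Big(\tau_i-\frac1m\sum_{s',j}P_{ss'}F_{ss'}\big(g+\theta(s,i)-\theta(s',j)\big)\Big). \tag{3}
$$

**Proposition 1.** *For $0\le\alpha\le1/\Lambda$, the map $\theta\mapsto\theta+\alpha f(\theta)$ preserves order, commutes with common translations, and is non-expansive in $\|\cdot\|$.*

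The map $f$ need not have a zero. It does always have a direction of steady motion.

**Proposition 2.** *There is a unique table $v$ for which some table $\theta^\circ$ satisfies $f(\theta^\circ+tv)=v$ for all $t\ge0$. Moreover, for every table $x$,*
$$
\min f(x)\le\min v\le\max v\le\max f(x). \tag{4}
$$

We call $v$ the *drift*. The main theorem of this section shows that it governs the sampled recursion.

**Theorem 3 (Asymptotic form).** *Almost surely, $\theta_k/T_k\to v$. Suppose in addition that*
$$
p>\tfrac23\qquad\text{and}\qquad\sum_k\alpha_k|g_k-g|<\infty\ \text{ a.s.} \tag{5}
$$
*Then $\theta_k-T_kv$ converges a.s. to a random table $\theta_\infty$, and $f(\theta_\infty+tv)=v$ for all large $t$.*

*Proof sketch.* After an averaged noise term is removed, (2) is a perturbed iteration of the maps in Proposition 1, and $\theta^\circ+T_kv$ is an exact orbit. Entries with different drifts eventually interact only through saturated terms of (3). In the moving frame, what remains is a Krasnosel'skiĭ–Mann iteration with summable errors. ∎

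Under (5), the recursion thus converges exactly when $v=0$, and converges modulo translation exactly when $v$ is constant. If $v$ is not constant, $\mathrm{sp}(\theta_k)$ grows linearly in $T_k$. The running reward average has $\mathbb E|g_k-\bar r|=O(k^{-1/2})$, so it satisfies (5) whenever $p>2/3$. Appendix A contains the full proofs.

## 5 Midpoint levels and the median recursion

In this section $\tau_i=(2i-1)/(2m)$. For $m=1$, (2) is the *median recursion*, which moves each value by $\pm\alpha_k/2$ according to the sign of the TD error. Let $f^{(1)}$ be its mean-field map and $w$ its drift, for the same $g$.

**Theorem 4 (Stability does not depend on $m$).** *For every $m$,*
$$
\max v=\frac{\max w}{m},\qquad \min v=\frac{\min w}{m}.
$$
*Hence, under (5), differential QTD converges if and only if the median recursion does. The same holds for convergence modulo translation.*

For a single state, $w=\frac12-\mathbb P(R<g)$. Centering by the true gain therefore sends every quantile to infinity unless the mean reward is also a median.

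We next describe what is learned when the drift is constant. A *median profile* is a vector $h\in\mathbb R^{\mathcal S}$ for which $f^{(1)}(h)$ is constant. Draw an edge $s\to s'$ when $P_{ss'}>0$ and $F_{ss'}$ is strictly increasing near $g+h(s)-h(s')$. We call $h$ *regular* if this graph is strongly connected. Let
$$
Z:=R-g+h(S')-h(S),\qquad D:=\operatorname{ess\,sup}|Z|>0\quad(S\sim\mu).
$$

**Theorem 5 (Median collapse).** *Let $h$ be a regular median profile. For every $m$, the drift is constant, and the solutions of $f(\theta)=v$ are exactly the tables*
$$
\theta(s,i)=h(s)+c_i\quad\text{with}\quad c_{i+1}-c_i\ge D. \tag{6}
$$
*Under (5), it follows that $\theta_k(s,i)-\theta_k(s',i)\to h(s)-h(s')$ a.s., for all $s,s',i$.*

*Proof sketch.* Suppose $D=\operatorname{ess\,sup}Z$. The other quantiles can only push the top one upward, and a minimum principle shows that this push vanishes. That forces a gap of size $D$ below it, and the argument repeats one index lower. ∎

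The learned laws thus differ across states only by a shift. Their value error is $\mathrm{sp}(h-b)$ for every $m$, and their width is at least $(m-1)D$. Both theorems are proved in Appendix B.

## 6 A choice of levels that recovers the bias

We now consider the classical family of plotting positions [16],
$$
\tau_i=\frac{i-a}{m+1-2a},\qquad a<1. \tag{7}
$$
The midpoints correspond to $a=\frac12$, and the levels $i/(m+1)$ to $a=0$. For $a\le0$, set
$$
\kappa:=1-2a\ge1,\qquad q(u):=\frac{\sigma}{\sqrt{2\kappa}}\arcsin(2u-1).
$$

**Theorem 6 (Sharp threshold).** *Use the levels (7), an exponent $\frac23<p\le1$, and the running reward average as $g_k$.*

*(i) Let $a\le0$. For every process as in Section 3, there are constants $m_0,C$ such that the following holds for all $m\ge m_0$ and all $\theta_0$. Almost surely, the recursion converges modulo translation, and*
$$
\mathrm{sp}(\bar\theta_\infty-b)\le\frac{C}{\sqrt m},\qquad
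\inf_{c\in\mathbb R}\max_{s,i}\big|\theta_\infty(s,i)-c-\sqrt m\,q(\tau_i)\big|=o(\sqrt m). \tag{8}
$$
*The $o(\sqrt m)$ bound is deterministic and independent of $\theta_0$.*

*(ii) Let $0<a<1$. There is a two-state process on which $\mathrm{sp}(\theta_k)\to\infty$ a.s., for every $m$ and every $\theta_0$.*

*Proof sketch.* Place the quantiles at the integer level sets of $m\Phi(z/\sqrt m)$, with a bounded state-dependent correction. Away from the extreme quantiles, the rounding error averages out, and the mean-field map is proportional to $\kappa(\frac12-\Phi)-\frac{\sigma^2}{2}\Phi''$. This expression vanishes at $\Phi=q^{-1}$. At the extremes the rounding error does not average out, and $a\le0$ gives it a favorable sign. Small perturbations of $q^{-1}$ then yield barriers that trap every limit. ∎

By (8), the statistic $\pi^{-1}\sqrt{2\kappa/m}\;\mathrm{sp}(\theta_\infty)$ tends to $\sigma$ as $m\to\infty$. The learned spread therefore measures the long-run variability of the rewards.

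Bounded rewards without densities can be handled by adding independent noise, uniform on $[-\varepsilon,\varepsilon]$. This preserves the gain and the bias, and adds the known amount $\varepsilon^2/3$ to $\sigma^2$. Theorem 6(i) then applies after rescaling. Appendix C gives the proof of the theorem.

## 7 Two-state examples

Both examples have states $\{0,1\}$, gain $\frac12$, and midpoint levels.

**Diverging values.** The state switches with probability $\frac14$. Rewards are uniform on $[0,\frac13]$ in state $0$ and on $[\frac23,1]$ in state $1$, so $b(1)-b(0)=\frac43$. Let $g\in[\frac13,\frac23]$. For $\theta^\circ(0,i)=4i$ and $\theta^\circ(1,i)=4i+6$, formula (3) gives
$$
\begin{aligned}
2m\,f(\theta^\circ)(0,i)&=i-\tfrac12-\tfrac34i-\tfrac14(i-2)_+=-\tfrac14\mathbf 1\{i=1\},\\
2m\,f(\theta^\circ)(1,i)&=i-\tfrac12-\tfrac34(i-1)-\tfrac14\min\{i+1,m\}=\tfrac14\mathbf 1\{i=m\}.
\end{aligned}
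$$
Only the lowest and highest entries move, and they move outward, which leaves $f$ unchanged. Hence $v=f(\theta^\circ)$, and Theorem 3 gives
$$
\bar\theta_k(1)-\bar\theta_k(0)\sim\frac{T_k}{4m^2}\to\infty\quad\text{a.s.}
$$

**Convergence to the wrong ranking.** All transition probabilities equal $\frac12$. In state $1$, the reward $R$ is uniform on $[\frac25,\frac12]$ with probability $\frac35$, and otherwise uniform on $[\frac12,1]$. In state $0$, it has the law of $1-R$. Then $b(1)-b(0)=\frac7{50}$.

Take $g=\frac12$ and $h(1)-h(0)=-\frac1{30}$. Both states have $\mathbb P_s(Z<0)=\frac12(\frac35+\frac25)=\frac12$, so $f^{(1)}(h)=0$, and $h$ is regular. Under (5), the recursion therefore converges for every $m$. In the limit, every quantile of the better state lies $\frac1{30}$ below the corresponding quantile of the worse one.

With levels $i/(m+1)$, Theorem 6 gives value error $O(m^{-1/2})$ in both examples.

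## 8 Conclusion

With midpoint levels, differential QTD has the stability of a scalar median recursion and, in the regular case, the same value estimates, however many quantiles it uses. Moving each level by less than $1/(2m)$, to $i/(m+1)$, gives a recursion that converges modulo translation for large $m$ and is consistent for the bias and the asymptotic variance. The negative results also apply to control, since a Markov reward process is a one-action decision process. The positive result covers tabular policy evaluation only, and its threshold $m_0$ is not explicit. Finite-time rates, the optimal dependence on $m$, and convergence in control are left open.

## References

[1] M. G. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

[2] W. Dabney, M. Rowland, M. G. Bellemare, R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

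[3] M. Rowland et al. An analysis of quantile temporal-difference learning. *JMLR* 25, 2024.

[4] J. S. Rojas, C.-G. Lee. A differential perspective on distributional reinforcement learning. *AAAI*, 2026.

[5] Z. Cheng, X. Li, Y. Peng, Z. Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.

[6] Z. Cheng, Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.

[7] J. N. Tsitsiklis, B. Van Roy. Average cost temporal-difference learning. *Automatica* 35, 1999.

[8] Y. Wan, A. Naik, R. S. Sutton. Learning and planning in average-reward Markov decision processes. *ICML*, 2021.

[9] E. C. Kaya, A. Pourghani, V. Gupta, A. Hashemi. Quotient-categorical representations for Bellman-compatible average-reward distributional reinforcement learning. arXiv:2605.11289, 2026.

[10] M. Bravo, R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.* 62, 2024.

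[11] E. Blaser, S. Zhang. Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise. *AAAI*, 2026.

[12] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.

[13] L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111, 1989.

[14] N. Forcadel, C. Imbert, R. Monneau. Homogenization of some particle systems with two-body interactions and of the dislocation dynamics. *Discrete Contin. Dyn. Syst.* 23, 2009.

[15] J. Berestycki, É. Brunet, J. Nolen, S. Penington. Brownian bees in the infinite swarm limit. *Ann. Probab.* 50, 2022.

[16] R. J. Hyndman, Y. Fan. Sample quantiles in statistical packages. *Amer. Statist.* 50, 1996.

[17] S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc.* 59, 1976.

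## Appendix A. Proofs of Section 4

### A.1 Proof of Proposition 1

The coordinate $f(\theta)(s,i)$ is $\Lambda$-Lipschitz in $\theta(s,i)$, nondecreasing in every other entry, and a function of differences only. This gives the first two claims. For the third, apply the map to
$$
\theta'-\|\theta-\theta'\|\le\theta\le\theta'+\|\theta-\theta'\|.\qquad∎
$$

### A.2 Proof of Proposition 2

Let $\mathcal N(x):=x+f(x)/\Lambda$. For $\varepsilon>0$, the map $\frac{\Lambda}{\Lambda+\varepsilon}\mathcal N$ is a contraction. Its fixed point satisfies $\varepsilon x_\varepsilon=f(x_\varepsilon)$.

Since $\|f\|\le1$, there is a sequence $\varepsilon\to0$ along which $\varepsilon x_\varepsilon$ converges to some $v$ and every difference between entries of $x_\varepsilon$ converges in $[-\infty,\infty]$. Put two coordinates in the same cluster when their limiting difference is finite. The infinite limits order the clusters totally. The table $v$ is constant on each cluster and nondecreasing along this order.

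Choose $\theta^\circ$ with the limiting differences inside each cluster, and with the clusters in the same order at distances greater than $1+|g|$. The same is then true of $\theta^\circ+tv$ for every $t\ge0$. We have $F_{ss'}(g+d)=1$ for $d>1+|g|$ and $F_{ss'}(g+d)=0$ for $d<-1-|g|$. Therefore $f(\theta^\circ+tv)=\lim f(x_\varepsilon)=v$.

It follows that $\mathcal N^n\theta^\circ=\theta^\circ+nv/\Lambda$. By non-expansiveness, $\Lambda\,\mathcal N^nx/n\to v$ for every $x$, which proves uniqueness. If $f(x)\le c$ in every coordinate, Proposition 1 gives $\mathcal N^nx\le x+nc/\Lambda$, so $v\le c$. The lower bound in (4) is symmetric. ∎

### A.3 Proof of Theorem 3

**Removing the noise.** Write (2) as $\theta_{k+1}=\theta_k+\alpha_kH_k$, and let $\mathcal F_k:=\sigma(S_0,R_0,\dots,S_k)$. Then $\|H_k\|\le1$ and
$$
\mathbb E[H_k(s,i)\mid\mathcal F_k]=\mu_s^{-1}\mathbf 1\{S_k=s\}f(\theta_k)(s,i)+O(|g_k-g|).
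$$
Let $u_s$ solve the Poisson equation $u_s-Pu_s=\mu_s^{-1}\mathbf 1_{\{s\}}-1$, and set $\xi_k(s,i):=u_s(S_k)f(\theta_k)(s,i)$. The variables $u_s(S_{k+1})-Pu_s(S_k)$ are martingale differences, and $\|f(\theta_{k+1})-f(\theta_k)\|\le2\Lambda\alpha_k$. Hence
$$
H_k=f(\theta_k)+M_{k+1}+\xi_k-\xi_{k+1}+O(\alpha_k+|g_k-g|)
$$
for a bounded martingale difference sequence $(M_k)$.

Let $\lambda_k:=(k+1)^{-p}$, $U_0:=0$, and $U_{k+1}:=(1-\lambda_k)U_k+\alpha_kM_{k+1}$. By orthogonality,
$$
\mathbb E\|U_{k+1}\|_2^2\le(1-\lambda_k)^2\,\mathbb E\|U_k\|_2^2+C\lambda_k^2 .
$$
Since $(1-\lambda_k)\lambda_{k-1}\le\lambda_k$, induction gives $\mathbb E\|U_{k+1}\|_2^2\le C\lambda_k$.

Set $z_k:=\theta_k+\alpha_k\xi_k-U_k$. Because $\alpha_k-\alpha_{k+1}=O(\alpha_k^2)$ and $f$ is Lipschitz,
$$
z_{k+1}=z_k+\alpha_k\big(f(z_k)+e_k\big),\qquad \|e_k\|\le C\big(\|U_k\|+\alpha_k+|g_k-g|\big).
$$
Fix $k_0$ with $\Lambda\alpha_{k_0}\le\frac12$. The sequence $\theta^\circ+T_kv$ solves this recursion with zero errors, so Proposition 1 gives
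$$
\|z_k-\theta^\circ-T_kv\|\le\|z_{k_0}-\theta^\circ-T_{k_0}v\|+\sum_{k_0\le j<k}\alpha_j\|e_j\|. \tag{9}
$$

**First claim.** We have $\alpha_k/T_{k+1}\le1/(k+1)$, so $\sum_k\alpha_k\|U_k\|/T_{k+1}$ has finite expectation. By Kronecker's lemma and $g_k\to g$, the right side of (9) is $o(T_k)$ a.s. Since $z_k-\theta_k$ is bounded, $\theta_k/T_k\to v$.

**Second claim.** Under (5), $\sum_k\alpha_k^{3/2}<\infty$, so $\sum_k\alpha_k\|U_k\|$ and $\sum_k\alpha_k\|e_k\|$ are finite a.s. The martingale $\sum_k\alpha_kM_{k+1}$ also converges. Thus $U_k$ converges, and its limit is zero because $\sum_k\alpha_k=\infty$. It remains to treat $y_k:=z_k-T_kv$, which is bounded by (9).

Let $f^\infty(y):=\lim_{t\to\infty}f(y+tv)$. On any bounded set, this limit is attained at a common finite $t$. For all large $k$, therefore,
$$
y_{k+1}=(1-\Lambda\alpha_k)y_k+\Lambda\alpha_k\,\mathcal N^\infty(y_k)+\alpha_ke_k,\qquad \mathcal N^\infty(y):=y+\frac{f^\infty(y)-v}{\Lambda}.
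$$
The map $\mathcal N^\infty$ is non-expansive and fixes $\theta^\circ$.

We use the following result of Ishikawa [17]. If $\mathcal M$ is non-expansive on a Banach space, $\beta_k\in[0,\frac12]$, $\sum_k\beta_k=\infty$, and the sequence $x_{k+1}=(1-\beta_k)x_k+\beta_k\mathcal Mx_k$ is bounded, then $\|x_k-\mathcal Mx_k\|\to0$. In finite dimension such a sequence converges to a fixed point, since it has a fixed cluster point and its distance to that point is nonincreasing.

Start the error-free iteration from $y_n$ at a large time $n$. It converges to a fixed point of $\mathcal N^\infty$ and stays within $\sum_{j\ge n}\alpha_j\|e_j\|$ of $(y_k)$. Letting $n\to\infty$ shows that $(y_k)$ is Cauchy and that its limit $\theta_\infty$ satisfies $f^\infty(\theta_\infty)=v$. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Theorem 4

Choose $h^\circ$ with $f^{(1)}(h^\circ)=w$, and set $x(s,i):=h^\circ(s)+iL$ with $L>1+|g|+\mathrm{sp}(h^\circ)$. In (3), the distribution functions equal $1$ for $j<i$ and $0$ for $j>i$. Since $\tau_i-(i-1)/m=1/(2m)$, we obtain $f(x)(s,i)=w(s)/m$. By (4),
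$$
\frac{\min w}{m}\le v\le\frac{\max w}{m}.
$$

Conversely, bound the terms with $j<m$ by $1$ at the top index, and the terms with $j>1$ by $0$ at the bottom index. For any table $\theta$, this gives
$$
m\,f(\theta)(\cdot,m)\ge f^{(1)}\big(\theta(\cdot,m)\big),\qquad m\,f(\theta)(\cdot,1)\le f^{(1)}\big(\theta(\cdot,1)\big).
$$
Take $\theta=\theta^\circ$ and apply (4) to $f^{(1)}$. Then $\max w\le m\max v$ and $\min w\ge m\min v$. The convergence statements follow from Theorem 3. ∎

### B.2 Proof of Theorem 5

By (4) and Theorem 4, the drift is the constant $f^{(1)}(h)/m$. Put $y(s,i):=\theta(s,i)-h(s)$. Ties have probability zero, so $f(\theta)=v$ is equivalent to
$$
A_i(s)+I_i^+(s)-I_i^-(s)=0\quad\text{for all }s,i, \tag{10}
$$
where
$$
\begin{aligned}
A_i(s)&:=\mathbb P_s(Z<0)-\mathbb P_s\big(Z+y(S',i)<y(s,i)\big),\\
I_i^+(s)&:=\sum_{j<i}\mathbb P_s\big(Z+y(S',j)>y(s,i)\big),\\
I_i^-(s)&:=\sum_{j>i}\mathbb P_s\big(Z+y(S',j)<y(s,i)\big).
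\end{aligned}
$$
All three terms vanish for the tables (6).

For the converse, note that (10) is invariant under replacing $Z$ by $-Z$ and $y(s,i)$ by $-y(s,m+1-i)$. We may thus assume $D=\operatorname{ess\,sup}Z$. We prove by descending induction that $y(\cdot,i)$ is a constant $c_i$ and, if $i>1$, that
$$
c_i\ge D+\min_sy(s,i-1).
$$

Suppose this holds for all indices above $i$, and let $s$ minimize $y(\cdot,i)$. Every $j>i$ has $c_j\ge D+y(s,i)$, and $Z\ge-D$ a.s. Hence $I_i^-(s)=0$. Minimality gives $A_i(s)\ge0$, so (10) forces $A_i(s)=I_i^+(s)=0$.

If $s\to s'$ is an edge and $y(s',i)>y(s,i)$, strict monotonicity of $F_{ss'}$ gives $A_i(s)>0$. So every successor of a minimizer is a minimizer. By strong connectivity, $y(\cdot,i)$ is a constant $c_i$, and $I_i^+$ vanishes at every state. For $i>1$, this gives $Z+y(S',i-1)\le c_i$ a.s., which completes the induction.

Theorem 3 now shows that $\theta_\infty$ has the form (6). ∎

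## Appendix C. Proofs of Section 6

Here $g=\bar r$. Until Section C.3, fix $a\le0$. Let $B$ bound $|Y|$. We measure tables relative to the bias, writing $\theta(s,i)=b(s)+x(s,i)$, and define
$$
N_s(z):=\#\{j:x(s,j)\le z\},\qquad \varphi(x)(s,i):=m\tau_i-\mathbb E_s\big[N_{S'}(x(s,i)-Y)\big].
$$
Then $f(\theta)(s,i)=\mu_s\varphi(x)(s,i)/m$. The levels satisfy $\tau_{m+1-i}=1-\tau_i$ and
$$
m\tau_i=i-\tfrac12+\kappa\big(\tfrac12-\tau_i\big). \tag{11}
$$
Directly from the definition of $\varphi$,
$$
x-x'\text{ is minimal at }(s,i)\quad\Longrightarrow\quad\varphi(x)(s,i)\ge\varphi(x')(s,i). \tag{12}
$$

### C.1 Rounding and barriers

We first state two lemmas. Let $\{t\}:=t-\lfloor t\rfloor$.

**Lemma 7.**

*(a) Let $G_n\in C^1[-B,B]$ satisfy $G_n'=-\lambda_n(1+o(1))$ uniformly, where $\lambda_n\to\infty$. Then $\mathbb E\{G_n(X)\}\to\frac12$ for every $X$ with a density on $[-B,B]$.*

*(b) There are $r_0,c_0>0$ such that $\mathbb E_s\lfloor r-\lambda Y\rfloor\le-c_0$ for all $s$, all $\lambda>0$, and all $0\le r\le r_0\min\{1,\lambda\}$.*

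*Proof.* (a) For an interval $J\subseteq[-B,B]$, a change of variables gives
$$
\int_J\big(\{G_n(y)\}-\tfrac12\big)\,dy=\lambda_n^{-1}\int_{G_n(J)}\big(\{t\}-\tfrac12\big)(1+o(1))\,dt\to0 .
$$
The claim follows by approximating the density in $L^1$ by step functions.

(b) The variable $Y$ is centered and has a density, so we can choose $0<r_0\le\frac14$ with $\mathbb P_s(Y>r_0)>0$ for all $s$. We consider three ranges of $\lambda$.

- If $\lambda\le1/(B+2)$, then $|r-\lambda Y|<1$. The expectation equals $-\mathbb P_s(Y>r/\lambda)\le-\mathbb P_s(Y>r_0)$.
- The expectation always equals $r-\mathbb E_s\{r-\lambda Y\}$. By (a), it is at most $-\frac18$ for all $\lambda$ above some $\lambda_1$, uniformly in $r\in[0,\frac14]$.
- For $\lambda\in[1/(B+2),\lambda_1]$, the expectation is continuous in $(r,\lambda)$ and strictly negative at $r=0$. By compactness, it is uniformly negative once $r_0$ is decreased. ∎

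**Lemma 8 (Lower barrier).** *For every $\eta\in(0,\frac18)$ there is $\delta>0$ such that, for all large $m$, some table $x^-$ satisfies:*

1. *$|x^-(s,i)-\sqrt m\,q(\tau_i)|\le\eta\sqrt m$ for all $s,i$;*
2. *$\varphi(x^-)(s,i)\ge-\eta$ for all $s,i$;*
3. *$\varphi(x^-)(s,i)\ge\delta/2$ whenever $\tau_i\notin[\frac12+\eta,\frac12+2\eta]$.*

*Proof.* Let $\psi\ge0$ solve $\psi_s-(P\psi)_s=\frac12(\mathbb E_s[Y^2]-\sigma^2)$, and set $K:=B^2/2+\max\psi$. Fix $c\in(0,1]$ such that
$$
c\sigma^2/2\le\tfrac18,\qquad cK\le\tfrac12,\qquad \sqrt c\,K\le r_0 .
$$

**The profile.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\omega\ge0$ be smooth, with integral $1$ and support in $[\frac12+\eta,\frac12+2\eta]$. For $0<\delta\le\frac18$ and $u\in[0,1]$, define
$$
e_\delta(u):=\chi(u/\delta)\frac{c\sigma^2}{2}+\big(1-\chi(u/\delta)\big)\big(\kappa(\tfrac12-u)-\delta\big)+(\kappa+2)\delta\,\omega(u).
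$$
On $[0,\frac14]$ we have $\kappa(\frac12-u)-\delta\ge c\sigma^2/2$. Hence, on $[0,1]$,
$$
e_\delta(u)\le\kappa(\tfrac12-u)-\delta+(\kappa+2)\delta\,\omega(u). \tag{13}
$$

Let $E_\delta(u):=\int_0^ue_\delta$ and $E_0(u):=\kappa u(1-u)/2$. The cutoff lowers the integral by at most $\kappa\delta$, so
$$
E_\delta(u)\ge E_0(u)-(\kappa+1)\delta+(\kappa+2)\delta\int_0^u\omega .
$$
For small $\delta$, this gives $E_\delta\ge E_0/2$ on $[\frac14,\frac34]$ and $E_\delta\ge E_0+\delta$ on $[\frac34,1]$. Also, $E_\delta(u)\ge c\sigma^2u/2$ on $[0,\frac14]$. Thus $E_\delta(1)>0$, and $E_\delta$ is at least a fixed positive multiple of $E_0$. Since $E_\delta\to E_0$ as $\delta\to0$, dominated convergence gives, uniformly in $u$,
$$
q_\delta(u):=\int_0^u\frac{\sigma}{2\sqrt{E_\delta}}\;\longrightarrow\;\int_0^u\frac{\sigma}{2\sqrt{E_0}}=q(u)-q(0).
$$
Fix $\delta$ so small that the preceding bounds hold and
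$$
\|q_\delta-q+q(0)\|\le\eta/2,\qquad(\kappa+2)\delta\max\omega\le\eta/2,\qquad c_0-\kappa\delta/2\ge\delta .
$$

Let $\Phi:=q_\delta^{-1}$ on $[0,q_\delta(1)]$. Differentiating $\Phi'=2\sqrt{E_\delta(\Phi)}/\sigma$ gives
$$
\tfrac{\sigma^2}{2}\Phi''=e_\delta(\Phi),
$$
and $\Phi(\zeta)=c\zeta^2/2$ as long as $\Phi\le\delta$. Extend $\Phi$ to the left by the same parabola. Extend it smoothly to the right with $\Phi'>0$, so that it is eventually affine. Then $\Phi''$ and $\Phi'''$ are bounded.

**The table.** Define
$$
W_s(z):=m\,\Phi(z/\sqrt m)+\psi_s\Phi''(z/\sqrt m).
$$
For large $m$, we have $W_s\ge0$ on $\mathbb R$. Indeed, both terms are nonnegative on the parabolic part, and the first is at least $m\delta$ elsewhere. Moreover, $W_s(0)\le\frac12$ and $W_s(z)\to\infty$ as $z\to\infty$.

Let $x^-(s,i)>0$ be the largest solution of $W_s(z)=i$. Then $W_s(z)\ge i$ for $z\ge x^-(s,i)$, so the counting functions of $x^-$ satisfy $N_s\le\lfloor W_s\rfloor$. With $z:=x^-(s,i)$, it follows that
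$$
\varphi(x^-)(s,i)\ge m\tau_i-\mathbb E_s\big\lfloor W_{S'}(z-Y)\big\rfloor . \tag{14}
$$
Also, $\Phi(z/\sqrt m)=\tau_i+O(1/m)$, so $z/\sqrt m=q_\delta(\tau_i)+o(1)$ uniformly in $s,i$. Property 1 therefore holds after a final translation by $\sqrt m\,q(0)$, which does not affect $\varphi$. It remains to estimate (14).

**Lowest levels.** Suppose $\tau_i\le\delta/2$. For large $m$, the interval $[z-B,z+B]/\sqrt m$ lies in the parabolic part. With $\lambda:=cz$ and $|y|\le B$,
$$
W_{s'}(z-y)=i-\lambda y+c\big(y^2/2+\psi_{s'}-\psi_s\big)\le i-\lambda y+cK .
$$
From $cz^2/2=i-c\psi_s\ge\frac12$ we get $\lambda\ge\sqrt c$, and hence $cK\le r_0\min\{1,\lambda\}$. Lemma 7(b), (11) and $\kappa\ge1$ give
$$
\varphi(x^-)(s,i)\ge m\tau_i-i+c_0=\frac{\kappa-1}{2}-\kappa\tau_i+c_0\ge\delta .
$$

**Remaining levels.** Suppose $\tau_i>\delta/2$. For large $m$, the point $\zeta:=z/\sqrt m$ lies in a fixed compact set on which $\Phi'>0$. On $[-B,B]$, the function $y\mapsto W_{s'}(z-y)$ has derivative $-\sqrt m\,\Phi'(\zeta)+O(1)$. Lemma 7(a), applied conditionally on $S'$, gives
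$$
\mathbb E_s\big\{W_{S'}(z-Y)\big\}=\tfrac12+o(1).
$$
This is uniform in $s,i$, because the lemma applies along every sequence of indices. Taylor's formula, $\mathbb E_s[Y]=0$ and the definition of $\psi$ give
$$
\begin{aligned}
\mathbb E_s\big[W_{S'}(z-Y)\big]&=i+\Phi''(\zeta)\big(\tfrac12\mathbb E_s[Y^2]+(P\psi)_s-\psi_s\big)+O(m^{-1/2})\\
&=i+e_\delta(\tau_i)+o(1).
\end{aligned}
$$
Substituting into (14) and using (11) and (13),
$$
\varphi(x^-)(s,i)\ge\kappa(\tfrac12-\tau_i)-e_\delta(\tau_i)-o(1)\ge\delta-(\kappa+2)\delta\,\omega(\tau_i)-o(1).
$$
Properties 2 and 3 follow. ∎

The proof uses only that $Y$ is bounded, conditionally centered, and has conditional densities. Apply it to $-Y$, and reflect the resulting table by $x(s,i)\mapsto-x(s,m+1-i)$. This gives an *upper barrier* $x^+$ with property 1 and $\varphi(x^+)\le\eta$. After decreasing $\delta$ if necessary, it also satisfies $\varphi(x^+)(s,i)\le-\delta/2$ whenever $\tau_i\notin[\frac12-2\eta,\frac12-\eta]$.

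### C.2 Proof of Theorem 6(i)

**The drift is small.** Applying (4) to the two barriers gives $\|v\|\le\eta/m$ for all large $m$. Since $\eta$ is arbitrary,
$$
\varepsilon_m:=\max_{s,i}\frac{m|v(s,i)|}{\mu_s}\to0 .
$$
Let $\theta=b+x$ be any solution of $f(\theta)=v$. Then $\|\varphi(x)\|\le\varepsilon_m$. All estimates below are uniform over such solutions.

**Comparing states.** The function $V_s(z):=\mathbb E_s[N_{S'}(z-Y)]$ is nondecreasing, takes values in $[0,m]$, and satisfies
$$
|V_s(x(s,i))-m\tau_i|\le\varepsilon_m .
$$
Since $m(\tau_{i+1}-\tau_i)\to1$, each row of $x$ is strictly increasing for large $m$. Bounding $V_s$ between consecutive entries and using (11), we get
$$
|V_s(z)-N_s(z)|\le\kappa+2\quad\text{for all }s,z. \tag{15}
$$
Let $Y_0,Y_1,\dots$ be the variables (1) along a trajectory from $s$. Iterating (15) with the Markov property gives
$$
\big|\mathbb E_s\big[N_{S_n}(z-Y_0-\dots-Y_{n-1})\big]-N_s(z)\big|\le n(\kappa+2).
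$$

Fix $\eta\in(0,\frac18)$. Choose $n_0$ so that every row of $n_0^{-1}\sum_{n<n_0}P^n$ is within $\eta/2$ of $\mu$ in $\ell^1$. Let $\bar N:=\sum_s\mu_sN_s$ and $\Delta:=n_0(\kappa+2)+\eta m/2$. Averaging the last display over $n<n_0$ gives
$$
\bar N(z-n_0B)-\Delta\le N_s(z)\le\bar N(z+n_0B)+\Delta .
$$
Consequently, for all $s,s',z$,
$$
N_{s'}(z+2n_0B)\ge N_s(z)-2n_0(\kappa+2)-\eta m. \tag{16}
$$

**The shape.** Let $x-x^-$ be minimal at $(s_-,i_-)$, and let $x-x^+$ be maximal at $(s_+,i_+)$. For large $m$ we have $\varepsilon_m<\delta/2$. Then (12) and the strict barrier inequalities force
$$
\tau_{i_-}\in[\tfrac12+\eta,\tfrac12+2\eta],\qquad\tau_{i_+}\in[\tfrac12-2\eta,\tfrac12-\eta].
$$
In particular, $i_--i_+\ge2\eta m$. For large $m$, (16) with $z=x(s_-,i_-)$ gives $N_{s_+}(z+2n_0B)\ge i_+$. That is,
$$
x(s_+,i_+)\le x(s_-,i_-)+2n_0B .
$$

Let $d(s,i):=x(s,i)-\sqrt m\,q(\tau_i)$ and $\ell(\eta):=q(\frac12+2\eta)+2\eta$. By property 1 of the barriers,
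$$
\min d\ge x(s_-,i_-)-\ell(\eta)\sqrt m,\qquad\max d\le x(s_+,i_+)+\ell(\eta)\sqrt m .
$$
Thus $\mathrm{sp}(d)\le2n_0B+2\ell(\eta)\sqrt m$ for all large $m$. Since $\ell(\eta)\to0$ as $\eta\to0$,
$$
\mathrm{sp}(d)=o(\sqrt m),\qquad\mathrm{sp}(x)=O(\sqrt m). \tag{17}
$$

**Convergence.** For each large $m$, the bound (17) holds at every point of the half-line $\theta^\circ+tv$. Hence $v$ is constant. By Theorem 3, the recursion converges modulo translation and $f(\theta_\infty)=v$. Since $b$ is bounded, (17) gives the second claim in (8).

**The means.** The functions $N_s/m$ and $V_s/m$ are distribution functions with means $\bar x(s)$ and $(P\bar x)(s)$. They agree outside an interval of length $\mathrm{sp}(x)+2B$. Integrating (15) gives
$$
\|(I-P)\bar x\|\le\frac{(\kappa+2)(\mathrm{sp}(x)+2B)}{m}=O(m^{-1/2}).
$$
We finish as in [9]. The matrix $\Gamma:=(I-P+\mathbf 1\mu^\top)^{-1}$ satisfies $\Gamma(I-P)=I-\mathbf 1\mu^\top$, so
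$$
\mathrm{sp}(\bar\theta-b)=\mathrm{sp}(\bar x)\le2\|\Gamma\|\,\|(I-P)\bar x\|=O(m^{-1/2}).\qquad∎
$$

### C.3 Proof of Theorem 6(ii)

Let $0<a<1$ and $a':=\min\{a,\frac12\}$. By (7), $m\tau_1=m(1-\tau_m)\le1-a'$ for every $m$. Take the first process of Section 7, with switching probability $\epsilon\in(0,a')$. Its gain is $\frac12$.

In state $0$, the centered reward is a.s. negative. The term $(s',j)=(0,1)$ alone therefore contributes $(1-\epsilon)/m$ to the normalized sum in (3) at $(0,1)$. For every table $\theta$,
$$
f(\theta)(0,1)\le\frac12\Big(\tau_1-\frac{1-\epsilon}{m}\Big)\le-\frac{a'-\epsilon}{2m}.
$$
Symmetrically, $f(\theta)(1,m)\ge(a'-\epsilon)/(2m)$. Since $v=f(\theta^\circ)$, Theorem 3 gives, almost surely,
$$
\lim_{k\to\infty}\frac{\mathrm{sp}(\theta_k)}{T_k}=\mathrm{sp}(v)\ge\frac{a'-\epsilon}{m}>0.\qquad∎
$$
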